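# Converse CLT and All Limit Laws for the Median Studentized by the m-out-of-n Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample quantile is commonly divided by its bootstrap standard error and compared with a normal table. The theorems behind this practice assume a positive density at the quantile, although the statistic itself never refers to a density. We ask for exactly which distributions the practice is valid.

Assuming only a moment of some positive order, we determine every nonzero limit law of the Studentized quantile, together with its domain of attraction. If the resample size $m$ is proportional to $n$, the limit is standard normal if and only if the quantile is asymptotically normal under some deterministic scaling. If $m=o(n)$, a second condition is needed, and the bootstrap CLT cannot detect its failure. The converse is false along subsequences, which we show by constructing a nonlinear quantile profile whose Studentization is exactly Gaussian. We also find the sharp one-sided tail bound over all distributions. For $m=n$ it is Chebyshev's $1/t^2$, and at level 2.5% the minimax resample size is about $0.37n$. The classification extends to mixing Markov chains.

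## 1 Introduction

The standard error of the median was among the first applications of the bootstrap (Efron, 1979). Its *m-out-of-n* version is usually regarded as the safer choice in irregular models (Bickel, Götze and van Zwet, 1997). Banerjee and Chakrabarty (2025) use it to Studentize sample quantiles, with the aim of obtaining limit laws free of unknown parameters.

Let $\hat\mu_n$ be the $p$-th sample quantile of $X_1,\dots,X_n\sim F$, and let $\mu$ be its population counterpart. Let $\hat\mu_m^*$ be the same quantile of $m$ draws with replacement from the sample, and let $\hat\sigma_m^2$ be the bootstrap mean of $m(\hat\mu_m^*-\hat\mu_n)^2$. This gives two Studentized statistics,
$$
T_n=\frac{\sqrt n(\hat\mu_n-\mu)}{\hat\sigma_m},\qquad T_m^*=\frac{\sqrt m(\hat\mu_m^*-\hat\mu_n)}{\hat\sigma_m}.
$$
Banerjee and Chakrabarty give a CLT for $T_m^*$ when $F$ has a positive continuous density near $\mu$ and a moment of some positive order. The coverage of the interval $\hat\mu_n\pm1.96\,\hat\sigma_m/\sqrt n$ is governed by $T_n$.

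We keep their moment condition and remove every assumption near $\mu$. Then $\hat\sigma_m$ need not estimate a constant, and $T_n$ is a ratio of two dependent random quantities. Our contributions are the following.

- **All limit laws.** Theorem 1 gives necessary and sufficient conditions for $T_n$ to have a nonzero limit in distribution, and identifies the limit.
- **A converse CLT.** Theorem 2 says exactly when the limit is $\mathcal N(0,1)$. As a Studentizer, the bootstrap with $m=o(n)$ turns out to be less robust than the one with $m=n$.
- **A nonlinear Gaussian pivot.** Along a subsequence, a non-Gaussian numerator and a random denominator can have an exactly Gaussian limiting ratio (Theorem 3).
- **A sharp bound without assumptions.** Theorem 4 gives the worst-case one-sided rejection probability, and hence a minimax choice of $m$.

*Organization.* Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results with proof sketches. Section 5 gives applications and Section 6 concludes. Complete proofs are in the appendices.

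## 2 Background and Related Research

The estimator $\hat\sigma_n^2$ goes back to Maritz and Jarrett (1978) and Efron (1979). Ghosh, Parr, Singh and Babu (1984) proved its consistency under a moment condition, which Babu (1986) weakened. Hall and Martin (1988, 1991) found its rate and its effect on coverage, and Cheung and Lee (2005) treated $m=o(n)$. All these results assume a positive density at $\mu$.

Smirnov (1952) found the limit laws of quantiles under *deterministic* scaling. Huang, Sen and Shao (1996) and Knight (1998) studied the bootstrap distribution in non-regular cases, where its limit can be random. Our Lemma 4, which gives sufficiency in Theorem 1(a), is a second-moment version of Knight's limit. Paul and Kuchibhotla (2024) found a similar random limit for the width of order-statistic intervals. These bootstrap and width results start from a prescribed local shape of $F$. Our main task is to recover the shape from the law of a ratio.

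For the mean, the corresponding problem was posed by Logan, Mallows, Rice and Shepp (1973). Giné, Götze and Mason (1997) solved it for the normal limit, and Chistyakov and Götze (2004) for general limits. Li, Liu, Shao, Shi and Xu (2026) show that, even for triangular arrays, a standard normal limit of a self-normalized sum forces the normalizer to concentrate. Theorem 3 shows that the analogous statement for quantiles is false.

**Open question.** For which $F$ and $m$ does the bootstrap-Studentized quantile converge in law, and when is its limit standard normal? We know of no earlier converse for this statistic.

## 3 Problem Statement

We write $\mathbb P_n,\mathbb E_n$ for probability and expectation given the sample. The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$. Positive constants $c,C$ may change between occurrences.

**Data-generating process.** Except in Section 4.3 and its application, the $X_i$ are i.i.d. with an arbitrary law $F$. Fix $p\in(0,1)$, and put $Q(v)=\inf\{x:F(x)\ge v\}$ and $\mu=Q(p)$. For small $u$, define
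$$
G(u)=Q(p+u)-\mu,\qquad H(u)=G(u)-G(-u),\qquad \ell(u)=\frac{H(u)}{2u}.
$$

**Definition 1.** Let $\beta\ge0$ and $a\in[0,1]$. We write $F\in\mathcal D(\beta,a)$ if $H(u)>0$ for $u>0$ and, as $u\downarrow0$,
$$
\frac{G(ux)}{H(u)}\longrightarrow g_{\beta,a}(x):=\begin{cases}a\,x^\beta,&x>0,\\-(1-a)|x|^\beta,&x<0.\end{cases}
$$

These are Smirnov's domains of attraction, written in terms of quantiles. The class $\mathcal D(1,\frac12)$ contains every $F$ with $0<F'(\mu)<\infty$. It also contains laws whose density at $\mu$ is zero or infinite. The classes with $\beta=0$ include laws with a non-unique quantile.

**Studentization.** The sample and resample quantiles are the order statistics of ranks $\lceil np\rceil$ and $\lceil mp\rceil$, and
$$
\hat\sigma_m^2=m\,\mathbb E_n(\hat\mu_m^*-\hat\mu_n)^2 .
$$
The centring at $\hat\mu_n$ is that of the closed form (B.2) in Banerjee and Chakrabarty (2025). We set $0/0=0$ and $x/0=\pm\infty$ for $\pm x>0$. Throughout,
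$$
m=m_n\to\infty,\qquad m/n\to\gamma\in[0,\infty).
$$
When $H>0$, put $\rho_n=\ell(n^{-1/2})/\ell(m^{-1/2})$. For $\gamma>0$ and a nonconstant nondecreasing function $g$ of polynomial growth, put
$$
s_g(x)^2=\gamma\,\mathbb E\big[g(x+Z/\sqrt\gamma)-g(x)\big]^2,\qquad t_g(x)=\frac{g(x)}{s_g(x)}.
$$

### 3.1 Goals

1. **Classification.** Find the limit laws of $T_n$ and their domains of attraction.
2. **Sharpness.** Decide whether a normal limit along a subsequence already forces regularity.
3. **Worst case.** Bound the tails of $T_n$ over all $F$.
4. **Dependence.** Carry the classification over to Markov chains.

## 4 Theoretical Results

We say that $T_n$ *has a nonzero limit* if $T_n\xrightarrow{d}T$ for a real random variable $T$ with $\mathbb P(T\ne0)>0$.

**Theorem 1.** *Suppose $\mathbb E|X_1|^\alpha<\infty$ for some $\alpha>0$.*

*(a) Let $\gamma>0$. Then $T_n$ has a nonzero limit if and only if $F\in\mathcal D(\beta,a)$ for some $\beta$ and $a$. In that case, with $g=g_{\beta,a}$,*
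$$T_n\xrightarrow{d}t_g(Z).$$

*(b) Let $\gamma=0$. Then $T_n$ has a nonzero limit if and only if $F\in\mathcal D(1,a)$ for some $a$ and $\rho_n\to\rho\in(0,\infty)$. In that case, with $g=g_{1,a}$,*
$$T_n\xrightarrow{d}\frac{\rho\,g(Z)}{\sqrt{\mathbb E g(Z)^2}}.$$

**Sketch of proof.** The main work is in necessity.

**Step I.** A nonzero limit forces $H(2u)/H(u)$ to be bounded. Otherwise, at scales where this ratio sets a record, $\hat\sigma_m$ is nearly deterministic while the numerator varies by an unbounded factor.

**Step II.** The rescalings of $G$ therefore have subsequential limits, which we call tangents. If $\gamma>0$, then $t_g(Z)$ has the law of $T$ for every tangent $g$.

**Step III.** If $T$ takes arbitrarily small nonzero values, its law near zero determines each tangent near zero, up to a constant factor and uniformly over tangents. Dilations of tangents are tangents, so all tangents are proportional. A separate argument handles the remaining case.

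**Step IV.** A monotone function proportional to all its dilations is a two-sided power. See Appendix A.

**Theorem 2.** *Suppose $\mathbb E|X_1|^\alpha<\infty$ for some $\alpha>0$.*

*(a) If $\gamma>0$, the following are equivalent:*

- *$T_n\xrightarrow{d}\mathcal N(0,1)$;*
- *$F\in\mathcal D(1,\frac12)$;*
- *$(\hat\mu_n-\mu)/c_n\xrightarrow{d}\mathcal N(0,1)$ for some constants $c_n>0$.*

*(b) If $\gamma=0$, then $T_n\xrightarrow{d}\mathcal N(0,1)$ if and only if $F\in\mathcal D(1,\frac12)$ and $\rho_n\to1$. This holds for every sequence $m\to\infty$ with $m=o(n)$ if and only if $F$ has a finite positive derivative at $\mu$.*

*(c) If $F\in\mathcal D(1,\frac12)$, the conditional law of $T_m^*$ converges to $\mathcal N(0,1)$ in probability, whatever the behaviour of $\rho_n$.*

Thus the resampled statistic can be asymptotically standard normal while the resulting interval has the wrong coverage. Corollary 1 gives an example.

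### 4.1 Importance of Convergence Along the Full Sequence

Step III compares different sample sizes. One might hope to avoid this by proving that $t_g(Z)\sim\mathcal N(0,1)$ forces $g$ to be linear. That implication is false.

**Theorem 3.** *Let $m=n$. There is a nonlinear $C^1$ function $g$ with $g(0)=0$ and $\frac12\le g'\le2$ such that*
$$t_g(x)=x\qquad\text{for all }x\in\mathbb R.$$
*Consequently there is a law $F$ on a bounded interval, with density between $\frac12$ and $2$, such that along a subsequence:*

- *$T_n\xrightarrow{d}\mathcal N(0,1)$;*
- *$\hat\sigma_n$ has a nondegenerate random limit;*
- *no deterministic centring and scaling gives $\hat\mu_n$ a nondegenerate normal limit.*

**Sketch of proof.** Linearize the equation $t_g(x)=x$ at the identity. In Fourier space it becomes a first-order differential equation. One of its solutions changes the slope of $g$ between $-\infty$ and $+\infty$. An energy estimate and a contraction argument turn this into an exact solution. See Appendix C.

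### 4.2 Tail Bounds Without Assumptions

For the mean, no fixed critical value controls the level of the $t$-test over all distributions (Bahadur and Savage, 1956). For quantiles with $\gamma>0$, such a value exists.

**Theorem 4.** *For all $n,m$ and $t>0$, the supremum of $\mathbb P(T_n>t)$ over all $F$ is attained by the law with masses $p$ at $0$ and $1-p$ at $1$. Moreover,*
$$
\lim_{n\to\infty}\sup_F\mathbb P(T_n>t)=
\begin{cases}
\Phi\Big(\gamma^{-1/2}\,\Phi^{-1}\big(\min\{\tfrac12,\tfrac1{\gamma t^2}\}\big)\Big),&\gamma>0,\\[2pt]
\tfrac12,&\gamma=0.
\end{cases}
$$
*The same limit holds for $\sup_F\mathbb P(T_n<-t)$. For $m=n$ it equals $\min\{\frac12,t^{-2}\}$.*

**On the choice of $m$.** Fix a one-sided level $\eta<\frac12$ and let $z=\Phi^{-1}(1-\eta)$. By Theorem 4, the smallest critical value that is asymptotically valid uniformly in $F$ is
$$
\frac{z}{\sqrt{w^2\Phi(-w)}},\qquad w=\sqrt\gamma\,z .
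$$
The function $w\phi(w)/\Phi(-w)$ is increasing, so the best $w$ is the unique root $w_*\approx1.19$ of $w\phi(w)=2\Phi(-w)$. The minimax choice is therefore $m\sim(w_*/z)^2n$, with critical value about $2.46z$.

At $\eta=0.025$ this gives $m\approx0.37n$ and critical value $4.81$. The choice $m=n$ requires $6.32$, and no finite value works for $m=o(n)$.

### 4.3 Extensions to Markov Chains

We resample i.i.d. from the empirical law of the chain, as Banerjee and Chakrabarty (2025) do.

**Assumption 1.** The chain $(X_i)$ is stationary. Its marginal $F$ is continuous and has a moment of some positive order. Its strong mixing coefficients are $O(k^{-b})$ for some $b>1$, and
$$
\kappa^2:=\sum_{k\in\mathbb Z}\operatorname{Corr}\big(\mathbf 1\{X_0\le\mu\},\mathbf 1\{X_k\le\mu\}\big)>0 .
$$

Stationary geometrically ergodic chains satisfy the mixing condition.

**Theorem 5.** *Under Assumption 1, the criteria of Theorem 1 remain necessary and sufficient. The limits become $t_g(\kappa Z)$ and $\rho\,g(\kappa Z)/\sqrt{\mathbb Eg(Z)^2}$. Such a limit is a centred normal law if and only if $(\beta,a)=(1,\frac12)$. Its variance is then $\kappa^2$ for $\gamma>0$ and $\kappa^2\rho^2$ for $\gamma=0$. Theorem 2(c) holds unchanged.*

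## 5 Applications

**Densities with a zero or a pole.** Let $F$ have a density $f$ near $\mu$ and a moment of some positive order.

**Corollary 1.** *(a) Suppose $f(x)\sim C\{\log(1/|x-\mu|)\}^{\nu}$ as $x\to\mu$, where $\nu\in\mathbb R$. If $m=n$, then $T_n\xrightarrow{d}\mathcal N(0,1)$. If $m=\lfloor n^\lambda\rfloor$ with $0<\lambda<1$, then $T_n\xrightarrow{d}\mathcal N(0,\lambda^{2\nu})$. In both cases $T_m^*$ is asymptotically standard normal.*

*(b) Suppose $f(x)\sim C|x-\mu|^\nu$ with $\nu>0$. If $m=n$, then $T_n$ has a non-normal limit. If $m=o(n)$, then $|T_n|\to\infty$ in probability.*

The product of two independent standard normals has $\nu=1$ in part (a) at its median. The case $\nu=-1$ is a density that vanishes at $\mu$ only logarithmically. There, the choice $m=n^{1/3}$ suggested by Banerjee and Chakrabarty for regular laws gives a nominal 95% interval a limiting coverage of
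$$2\Phi(1.96/3)-1\approx0.49 .$$
With $m=n$ the coverage is correct.

**Random walk Metropolis–Hastings.** Consider a stationary sampler satisfying Assumption 1, whose target has a positive continuous density at $\mu$. Theorem 5 gives $T_n\xrightarrow{d}\mathcal N(0,\kappa^2)$ for every admissible $m$, while $T_m^*$ is asymptotically standard normal. A small resample therefore does not repair the familiar failure of i.i.d. resampling under dependence (Singh, 1981). For the targets of Corollary 1(a), the two distortions multiply and the variance is $\kappa^2\lambda^{2\nu}$.

## 6 Conclusion

We have determined **(i)** all nonzero limit laws of the bootstrap-Studentized quantile and **(ii)** the exact condition for a standard normal limit. We have also shown **(iii)** that the converse needs the full sequence of sample sizes, and **(iv)** that taking $m$ proportional to $n$ gives a sharp distribution-free tail bound.

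**Limitations and outlook.** Theorems 1, 2 and 5 retain a moment condition. Theorem 4 is sharp for each tail separately, so it determines the two-sided worst case only within a factor of two. It describes what a reported bootstrap standard error guarantees; order-statistic intervals remain the natural distribution-free method for i.i.d. data. We have not classified all solutions of $t_g(Z)\sim\mathcal N(0,1)$.

## Appendix A: Proof of Theorem 1

We assume the moment condition and the following hypothesis, which will also cover Theorem 5.

**(E)** We have $X_i=Q(U_i)$ with each $U_i$ uniform on $(0,1)$. The empirical distribution function $\Gamma_n$ of the $U_i$ satisfies $\sqrt n(\Gamma_n-\mathrm{id})\xrightarrow{d}B$ in $\ell^\infty[0,1]$. Here $B$ is a continuous centred Gaussian process with $\operatorname{Var}B(p)=\kappa^2p(1-p)>0$.

For i.i.d. data, (E) holds with $\kappa=1$ by Donsker's theorem. Put
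$$\xi=\kappa Z,\qquad h_k=\sqrt{p(1-p)/k},\qquad r=n/m=(h_m/h_n)^2.$$
Let $p+W$ be the $\lceil mp\rceil$-th order statistic of $m$ i.i.d. uniforms independent of the data. Define
$$
V=\Gamma_n^{-1}(p)-p,\quad V^*=\Gamma_n^{-1}(p+W)-p,\quad Z_n=\frac V{h_n},\quad Y_n=\frac{V^*-V}{h_m}.
$$
Order statistics commute with nondecreasing maps. Hence $\hat\mu_n=Q(p+V)$, and we may take $\hat\mu_m^*=Q(p+V^*)$. With $\Delta=\|\Gamma_n-\mathrm{id}\|_\infty=O_p(h_n)$, we have
$$|V|\le\Delta,\qquad |V^*-W|\le\Delta.\tag{A.1}$$
Also $W/h_m\xrightarrow{d}Z$, and Hoeffding's inequality gives
$$\mathbb P(|W|>u)\le2e^{-2mu^2}.\tag{A.2}$$

Let $\delta=\min(p,1-p)/4$. In Appendices A and B we redefine $G$ to be constant on $[\delta,\infty)$ and on $(-\infty,-\delta]$, keeping $H(u)=G(u)-G(-u)$. This does not affect Definition 1. Set
$$
S=\hat\sigma_m/\sqrt m,\qquad \tilde S^2=\mathbb E_n[G(V^*)-G(V)]^2,\qquad b_n^2=\mathbb E\,G(W)^2 .
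$$
We work on the event $|V|\le\delta$, whose probability tends to one. There $T_n=\sqrt r\,G(V)/S$.

Call $H$ *doubling* if $H>0$ on $(0,\infty)$ and $H(2u)/H(u)$ is bounded. In that case, for some $A\ge1$,
$$H(\lambda u)\le C\lambda^AH(u)\qquad(u>0,\ \lambda\ge1).\tag{A.3}$$

For doubling $H$, a *tangent* is a nondecreasing $g$ that is the limit, at its continuity points, of $G(u_j\,\cdot)/c_j$ for some $u_j\downarrow0$ and $c_j\asymp H(u_j)$. This blow-up device is borrowed from the theory of tangent measures (Preiss, 1987). We set $g(0)=0$ and identify tangents that agree almost everywhere. Tangents have the following properties.

- **(T1)** By Helly's theorem, every sequence $u_j\downarrow0$ has a subsequence along which $G(u_j\,\cdot)/H(u_j)$ converges to a tangent.
- **(T2)** If $g$ is a tangent, so is $g(\lambda\,\cdot)$ for every $\lambda>0$. Since $h_{n+1}/h_n\to1$, every tangent arises along a sequence $u_j=h_{n_j}$.
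- **(T3)** We have $xg(x)\ge0$. The function $H_g(x)=g(x)-g(-x)$ is positive for $x>0$ and satisfies (A.3) with constants independent of $g$. This follows by taking limits at continuity points, and elsewhere by monotonicity.

We use six lemmas, which are proved below.

**Lemma 1.** *We have $Z_n\xrightarrow{d}\xi$. The conditional law of $Y_n$ converges to $\mathcal N(0,1)$ in probability, and each of its absolute moments is $O_p(1)$. Moreover, $\tilde S\le S\le\tilde S+O_p(e^{-cm})$.*

**Lemma 2.** *Suppose $H(u)\ge cu^A$ for small $u$. Suppose that, along a subsequence, $r\to\infty$ and*
$$H(2^jh_m)\le D^{j+1}H(h_m)\quad\text{for all }j\ge0,$$
*where $D\ge1$ may depend on $n$ and $D=O(\sqrt r)$. Then, along that subsequence,*
$$|S-b_n|\le|G(V)|+o_p(b_n).$$
*If $T_n$ is also tight, then $S/b_n\to1$ in probability.*

**Lemma 3.** *If $T_n$ has a nonzero limit, then $H$ is doubling.*

**Lemma 4.** *Let $\gamma>0$ and let $H$ be doubling. Suppose $G(h_n\,\cdot)/c_n$ converges to a tangent $g$ along a subsequence, with $c_n\asymp H(h_n)$. Then along that subsequence*
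$$\Big(\frac{G(V)}{c_n},\frac{S}{\sqrt r\,c_n}\Big)\xrightarrow{d}\big(g(\xi),s_g(\xi)\big),\qquad T_n\xrightarrow{d}t_g(\xi).$$

**Lemma 5.** *Let $\gamma>0$ and let $H$ be doubling. If the law of $t_g(\xi)$ is the same for all tangents $g$, then all tangents are proportional.*

**Lemma 6.** *If $H$ is doubling and all tangents are proportional, then $F\in\mathcal D(\beta,a)$ for some $\beta$ and $a$.*

Given a real random variable $T$, let $\theta(x)$ be its quantile of order $\Phi(x/\kappa)$. Weak convergence is equivalent to convergence of quantiles, and nondecreasing maps send quantiles to quantiles. Hence, for nondecreasing functions $\psi_n$,
$$\psi_n(Z_n)\xrightarrow{d}T\iff\psi_n\to\theta\text{ at the continuity points of }\theta.\tag{A.4}$$

**Proof of part (a).** Suppose $T_n$ has a nonzero limit $T$. By Lemma 3, $H$ is doubling. By (T2) and Lemma 4, $t_g(\xi)$ has the law of $T$ for every tangent $g$. Lemmas 5 and 6 now give $F\in\mathcal D(\beta,a)$.

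Conversely, if $F\in\mathcal D(\beta,a)$, then $H(2u)/H(u)\to2^\beta$. So $H$ is doubling, and Lemma 4 applies along the full sequence.

**Proof of part (b).** First let $F\in\mathcal D(\beta,a)$, and write $g=g_{\beta,a}$ and $\|g\|^2=\mathbb Eg(Z)^2$. Then $H$ is regularly varying at zero with index $\beta$. Bounds (A.2) and (A.3) give uniform integrability, so
$$b_n\sim\|g\|H(h_m),\qquad \frac{\sqrt r\,H(h_n)}{b_n}\sim\frac{\rho_n}{\|g\|}.\tag{A.5}$$
If $\beta>0$, then $H(h_n)=o(H(h_m))$, and hence $G(V)=o_p(b_n)$. Lemma 2, with a constant $D$, yields
$$T_n/\rho_n\xrightarrow{d}g(\xi)/\|g\|.\tag{A.6}$$
This proves sufficiency.

For necessity, Lemmas 3 and 2 give $G(h_nZ_n)/c_n\xrightarrow{d}T$ with $c_n=b_n/\sqrt r$. By (A.4), $G(h_n\,\cdot)/c_n\to\theta$, and $\theta$ is not identically zero. By (T2), every tangent is a nonzero subsequential limit of positive multiples of these functions. It is therefore proportional to $\theta$, and Lemma 6 gives $F\in\mathcal D(\beta,a)$.

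Now $H(h_n)/c_n\to\theta(1)-\theta(-1)\in(0,\infty)$, so (A.5) gives $\rho_n\to\rho\in(0,\infty)$. The function $\ell$ is regularly varying with index $\beta-1$, and $r\to\infty$. Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) therefore give
$$\rho_n=r^{(1-\beta)/2+o(1)}.\tag{A.7}$$
Hence $\beta=1$. ∎

### A.1 Proof of Lemma 1

By Vervaat's (1972) lemma, (E) implies $\sqrt n(\Gamma_n^{-1}-\mathrm{id})\xrightarrow{d}-B$ uniformly near $p$. Thus $Z_n\xrightarrow{d}\xi$. Since $B$ is continuous and $W\to0$ in probability,
$$V^*-W=V+o_p(h_n).$$
So $Y_n=W/h_m+o_p(1)$. As $W$ is independent of the data, the conditional CLT follows. The moment bounds follow from (A.1), (A.2) and $h_n=O(h_m)$.

Truncating $G$ reduces differences, so $\tilde S\le S$. Minkowski's inequality and Cauchy–Schwarz give
$$
S-\tilde S\le\{\mathbb E_n(\hat\mu_m^*-\mu)^4\}^{1/4}\,\mathbb P_n(|V^*|>\delta)^{1/4}.
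$$
When $\Delta\le\delta/2$, the last probability is at most $2e^{-m\delta^2/2}$.

It remains to bound the fourth moment. Let $q=\min(p,1-p)$ and $M=n^{-1}\sum|X_i|^\alpha=O_p(1)$. The event $|\hat\mu_m^*|>x$ requires at least $qm$ resampled points of absolute value greater than $x$. Hence
$$
\mathbb P_n(|\hat\mu_m^*|>x)\le2^m(Mx^{-\alpha})^{qm}=(x_0/x)^{\alpha qm},\qquad x_0=(2^{1/q}M)^{1/\alpha}.
$$
Once $\alpha qm\ge5$, integration gives $\mathbb E_n|\hat\mu_m^*|^4\le5x_0^4=O_p(1)$. ∎

### A.2 Proof of Lemma 2

Since $W/h_m\xrightarrow{d}Z$, we have $b_n\ge cH(h_m)\ge cm^{-A/2}$. Terms that are exponentially small in $m$ are therefore negligible.

Put $R^2=\mathbb E_nG(V^*)^2$. Minkowski's inequality gives $|\tilde S-R|\le|G(V)|$. By Lemma 1, the first claim follows once $R/b_n\to1$ in probability.

Set
$$e_n=r^{1/8}h_n,\qquad\Lambda=r^{1/4},\qquad y=\min(\Lambda h_m,\delta).$$
Then $e_n=o(y)$ and $\mathbb P(\Delta\le e_n)\to1$. Let $G_\pm$ be the positive and negative parts of $G$. Each is monotone. On $\{\Delta\le e_n\}$, (A.1) therefore places $G_\pm(V^*)^2$ between $G_\pm(W-e_n)^2$ and $G_\pm(W+e_n)^2$. It suffices to show that
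$$\mathbb EG_\pm(W+s)^2-\mathbb EG_\pm(W)^2=o(b_n^2)\quad\text{uniformly for }|s|\le e_n.\tag{A.8}$$

*Central range.* With $k=\lceil mp\rceil$, the density $f_W(u)$ of $W$ is proportional to $(p+u)^{k-1}(1-p-u)^{m-k}$. Thus $|(\log f_W)'(u)|\le C(1+m|u|)$ for $|u|\le2\delta$. For $|u|\le y$,
$$
\Big|\log\frac{f_W(u-s)}{f_W(u)}\Big|\le Ce_n(1+my)\le C(e_n+r^{-1/8})\to0 .
$$
So the contributions to the two expectations from arguments in $[-y,y]$ differ by $o(b_n^2)$.

*Outer range.* For $u\ge y/2$ and $|s|\le e_n$, (A.2) gives $\mathbb P(|W+s|>u)\le2e^{-mu^2/2}$ for large $n$. If $y=\delta$, the outer contribution is exponentially small, because $G$ is bounded. Otherwise, split it into the shells $2^{j-1}h_m<|W+s|\le2^jh_m$. It is then at most
$$
2H(h_m)^2\sum_{j:\,2^j\ge\Lambda}D^{2j+2}e^{-c4^j}.
$$
In this sum, $D\le C\Lambda^2\le C4^j$. The sum is thus bounded by a tail of the convergent series $\sum_j(C4^j)^{2j+2}e^{-c4^j}$. Since $\Lambda\to\infty$, (A.8) follows.

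Finally, if $T_n$ is tight, then $|G(V)|=|T_n|S/\sqrt r=o_p(1)S$. The first claim then gives $S/b_n\to1$ in probability. ∎

### A.3 Proof of Lemma 3

**Step 1: comparing two scales.** Choose $\eta>0$ and $K\ge1$ such that
$$\mathcal E_n=\{|T_n|>\eta,\ |V|\le Kh_n\}$$
has probability at least $\eta$ for all large $n$. On this event, $0<|G(V)|\le H(Kh_n)$. In particular, $H>0$ on $(0,\infty)$.

Choose $K'$ with $K'h_m\ge2Kh_n$ for all $n$. On $\mathcal E_n$, the inequality $\pm Y_n\ge2K'$ implies $\pm V^*\ge K'h_m$. By Lemma 1, each of these two inequalities for $Y_n$ has conditional probability $\Phi(-2K')+o_p(1)$.

The value $G(V)$ lies between $G(-K'h_m)$ and $G(K'h_m)$, at distance at least $H(K'h_m)/2$ from one of them. Hence $S\ge cH(K'h_m)$ on $\mathcal E_n$, outside an event of vanishing probability. Since $|T_n|>\eta$ there, we obtain the deterministic bound
$$H(K'h_m)\le C\sqrt r\,H(Kh_n)\quad\text{for all large }n.\tag{A.9}$$

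**Step 2: a polynomial lower bound.** For $u$ below a small fixed $u_0$, choose $n$ with $Kh_n\le u\le\frac32Kh_n$. Put $u'=K'h_m$, so that $\frac43u\le u'\le K'$. By (A.9), for a fixed large $A$,
$$H(u')\le C(u'/u)H(u)\le(u'/u)^AH(u).$$
Iterate $u\mapsto u'$ until the value lies in $[u_0,K']$. The ratio $H(u)/u^A$ does not increase at any step. Thus $H(u)\ge H(u_0)(u/K')^A$.

**Step 3: record scales.** For $k\in\mathbb Z$, put $u_k=Kh_1 2^{-k}$ and $D_k=H(2u_k)/H(u_k)$. Note that $D_k=1$ when $u_k\ge\delta$. By monotonicity of $H$, it suffices to show that the $D_k$ are bounded.

Suppose they are not. Then along some sequence of indices $k\to\infty$,
$$D:=D_k=\max_{j\le k}D_j\to\infty.$$
Take $n=4^k$, so that $u_k=Kh_n$. By (A.9), $D\le C\sqrt r$. Hence $r\to\infty$, and eventually $h_m\ge u_k$. The record property then gives $H(2^jh_m)\le D^{j+1}H(h_m)$ for all $j\ge0$.

Lemma 2 now gives $S/b_n\to1$ in probability. Since $\mathbb P(\mathcal E_n)\ge\eta$, it follows that $\sqrt r\,H(u_k)/b_n\ge\eta/2$ eventually.

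The events $\{V>2u_k\}$ and $\{V<-2u_k\}$ each have probability tending to $\Phi(-2K/\kappa)>0$. On one of them, $|G(V)|\ge DH(u_k)/2$. There $|T_n|\ge\eta D/8$ unless $S>2b_n$. This contradicts tightness of $T_n$. ∎

### A.4 Proof of Lemma 4

Write $g_n=G(h_n\,\cdot)/c_n$, and let $\nu_n$ be the conditional law of $Y_n$. Then
$$
\frac{\tilde S^2}{rc_n^2}=\frac1r\int\big[g_n(Z_n+\sqrt r\,y)-g_n(Z_n)\big]^2\,\nu_n(dy).
$$
By (A.3), $|g_n(x)|\le C(1+|x|)^A$. By monotonicity, $g_n(x_n)\to g(x)$ whenever $x_n\to x$ and $g$ is continuous at $x$.

By Lemma 1, the triple $(Z_n,\nu_n,\int|y|^{4A}d\nu_n)$ is tight. Pass to a further subsequence and use Skorokhod's representation. We may then assume that, almost surely, $Z_n\to\xi$, that $\nu_n\to\mathcal N(0,1)$ weakly, and that the moments are bounded.

Almost surely, $\xi$ is a continuity point of $g$. The extended continuous mapping theorem and uniform integrability give
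$$g_n(Z_n)\to g(\xi),\qquad \tilde S^2/(rc_n^2)\to s_g(\xi)^2>0.$$
Finally, $c_n\ge ch_n^A$ and $m\asymp n$, so Lemma 1 allows us to replace $\tilde S$ by $S$. ∎

### A.5 Proof of Lemma 5

Let $T$ have the common law of the variables $t_g(\xi)$. All constants below are independent of the tangent $g$.

**Step 1: a lower bound for $|t_g|$.** By (T2), $\mathbb P(T>0)=\mathbb P(g(\lambda\xi)>0)$ for all $g$ and all $\lambda>0$. Hence either every tangent is positive throughout $(0,\infty)$, or every tangent vanishes there. In the first case we call this half-line *active*, and we treat $(-\infty,0)$ in the same way. Let $I$ be the union of the active half-lines. It is nonempty by (T3).

If $(0,\infty)$ is active, then $\liminf_{u\downarrow0}G(u)/H(u)>0$. Otherwise (T1) would produce a tangent vanishing on $(0,1)$. The negative side is symmetric. Taking limits, we get $|g(x)|\ge cH_g(|x|)$ on $I$.

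By (T3), $s_g(x)\le CH_g(|x|\vee1)$ and $s_g(0)\asymp H_g(1)$. Therefore
$$
|t_g(x)|\ge c_1\frac{H_g(|x|)}{H_g(|x|\vee1)}\ge c_2(|x|\wedge1)^A,\qquad x\in I.\tag{A.10}
$$

**Step 2: suppose $\mathbb P(0<|T|<\varepsilon)>0$ for every $\varepsilon>0$.** Given $\varepsilon<c_1$, choose $x_0>0$ with
$$\mathbb P(|\xi|\le x_0)<\mathbb P(0<|T|<\varepsilon).$$
Every tangent then has a point $x\in I$ with $|x|>x_0$ and $|t_g(x)|<\varepsilon$. By (A.10), $|x|<1$ and $H_g(x_0)\le\varepsilon H_g(1)/c_1$. Thus
$$\sup_g H_g(x)/H_g(1)\to0\quad\text{as }x\downarrow0.\tag{A.11}$$

The value $s_g(x)$ differs from $\{\gamma\mathbb Eg(x+Z/\sqrt\gamma)^2\}^{1/2}$ by at most $\sqrt\gamma|g(x)|$. Differentiating the Gaussian density shows that this expectation is Lipschitz on $[-1,1]$, with constant $CH_g(1)^2$. Together with (A.11), this gives $s_g(x)/s_g(0)\to1$ as $x\to0$, uniformly in $g$.

Normalize $g$ so that $s_g(0)=1$, and fix $\varepsilon\in(0,1)$. We can choose $0<x_2<x_1<1$, independently of $g$, such that
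$$
|1/s_g(y)-1|\le\varepsilon\ \ \text{for }|y|\le x_1,\qquad 2|g(x)|<c_2x_1^A\ \ \text{for }|x|\le x_2 .
$$
Let $x\in I\cap(0,x_2]$. Then $t_g(y)\le(1+\varepsilon)g(x)$ for all $y\le x$. Also $t_g(y)\ge(1-\varepsilon)g(x)$ for all $y\ge x$, where we use (A.10) for $y>x_1$. Hence
$$
\mathbb P\big(T<(1-\varepsilon)g(x)\big)\le\Phi(x/\kappa)\le\mathbb P\big(T\le(1+\varepsilon)g(x)\big).
$$
If $\theta$ is continuous at $x$, this gives $|\theta(x)/g(x)-1|\le\varepsilon$. Negative $x$ is symmetric. Removing the normalization, we have shown that
$$\sup_g\Big|\frac{s_g(0)\,\theta(x)}{g(x)}-1\Big|\to0\tag{A.12}$$
as $x\to0$ through continuity points of $\theta$ in $I$.

Now fix $x,y\in I$ and a tangent $g$. Apply (A.12) to the tangent $g(\cdot/\lambda)$ at the points $\lambda x$ and $\lambda y$. Let $\lambda\downarrow0$ through values for which both are continuity points of $\theta$. We obtain
$$\frac{g(x)}{g(y)}=\lim\frac{\theta(\lambda x)}{\theta(\lambda y)}.$$
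The right side does not depend on $g$, so all tangents are proportional.

**Step 3: suppose $\mathbb P(0<|T|<\varepsilon)=0$ for some $\varepsilon>0$.** By symmetry, assume that $(0,\infty)$ is active, and fix a tangent $g$. Then $g(0+)>0$, since otherwise $0<t_g(x)\to0$ as $x\downarrow0$.

Let $g_0$ equal $g(0+)$ on $(0,\infty)$ and $g(0-)$ on $(-\infty,0)$. By dominated convergence, $t_{g(\lambda\cdot)}(x)\to t_{g_0}(x)$ for $x\ne0$ as $\lambda\downarrow0$. So $T$ has the law of $t_{g_0}(\xi)$. With $a=g(0+)/\{g(0+)-g(0-)\}$,
$$t_{g_0}(x)=\frac{a}{\sqrt{\gamma\,\Phi(-\sqrt\gamma\,x)}},\qquad x>0.\tag{A.13}$$
The essential infimum of $T$ on $\{T>0\}$ is therefore $a\sqrt{2/\gamma}$. In particular, $a$ does not depend on $g$.

On the other hand,
$$
t_g(0+)=\frac{g(0+)}{\{\gamma\,\mathbb E[g(Z/\sqrt\gamma)-g(0+)]^2\}^{1/2}}\le a\sqrt{2/\gamma},
$$
with equality only if $g=g_0$ almost everywhere. Strict inequality would give $T$ positive mass in $(0,a\sqrt{2/\gamma})$. Hence $g=g_0$, which is a multiple of $g_{0,a}$. ∎

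### A.6 Proof of Lemma 6

Fix a tangent $g$, taken right-continuous away from zero. By (T2), $g(\lambda x)=\chi(\lambda)g(x)$ for all $x\ne0$ and $\lambda>0$, for some function $\chi$. This function is positive, multiplicative and nondecreasing, so $\chi(\lambda)=\lambda^\beta$ with $\beta\ge0$. Thus $g$ is a multiple of some $g_{\beta,a}$.

Every subsequential limit of $G(u\,\cdot)/H(u)$ is a multiple of the same function, and the convergence holds at every $x\ne0$. Evaluating at $\pm1$ shows that the multiple is one. The claim now follows from (T1). ∎

## Appendix B: Proofs of Theorems 2 and 5

We first determine, under (E), which of the limits are centred normal laws.

Let $\gamma>0$. If $a\in\{0,1\}$, the limit has an atom at zero. If $\beta=0$, then (A.13) and its mirror image show that a punctured neighbourhood of zero has no mass.

In the remaining cases, $t_g(x)\sim g(x)/s_g(0)$ as $x\to0$. By (A.10), only points near zero contribute to small values of $|T|$. So, with the same constant $C$ in both relations,
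$$
\mathbb P(0<T<\varepsilon)\sim C\Big(\frac\varepsilon a\Big)^{1/\beta},\qquad
\mathbb P(-\varepsilon<T<0)\sim C\Big(\frac{\varepsilon}{1-a}\Big)^{1/\beta}.
$$
Normality forces $\beta=1$ and $a=\frac12$. In that case $t_g(x)=x$, and the limit is $\xi$.

If $\gamma=0$, the limit is a multiple of $g_{1,a}(\xi)$. It is symmetric only for $a=\frac12$, and it then equals $\rho\xi$.

**Theorem 2(a).** The first equivalence has just been proved. By (A.4), the third statement means that $G(h_nx)/c_n\to x$ for all $x$. Since $h_{n+1}/h_n\to1$ and $G$ is monotone, such constants exist exactly when $F\in\mathcal D(1,\frac12)$.

**Theorem 2(b).** Only the last sentence remains. By inversion, $F$ has a finite positive derivative at $\mu$ exactly when $G(u)/u$ has a finite positive limit as $u\to0$. This implies $F\in\mathcal D(1,\frac12)$ and $\rho_n\to1$ for every $m$.

Conversely, let $F\in\mathcal D(1,\frac12)$, so that $G(u)/u\sim\ell(|u|)$. Suppose $\ell$ has no finite positive limit at zero. By monotonicity of $H$, the sequence $\log\ell(n^{-1/2})$ then has no finite limit. So there are $\varepsilon>0$ and strictly increasing integers $n_j\ge(j+1)^2$ such that, for all large $j$,
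$$|\log\ell(n_j^{-1/2})-\log\ell(j^{-1/2})|\ge\varepsilon.$$
Set $m_n=j$ for $n_{j-1}<n\le n_j$. Then $m\to\infty$ and $m=o(n)$, but $\rho_n\not\to1$.

**Theorem 2(c).** We have $G(h_mx)/H(h_m)\to x/2$ locally uniformly, with a polynomial bound from (A.3). Also $V/h_m=O_p(1)$. Lemma 1 and uniform integrability give
$$
\frac{\hat\mu_m^*-\hat\mu_n}{H(h_m)}=\frac{Y_n}2+o_p(1),\qquad\frac S{H(h_m)}\xrightarrow{p}\frac12 .
$$
Hence $T_m^*=Y_n+o_p(1)$. This argument is valid for every $\kappa$.

**Theorem 5.** We use Rio (2017, Theorem 7.2). It states that, for a stationary real sequence with continuous marginal and strong mixing coefficients $O(k^{-b})$, $b>1$, the empirical process converges weakly in the supremum norm. The limit is a centred Gaussian process, uniformly continuous for the pseudometric $|F(x)-F(y)|$.

Applied to $U_i=F(X_i)$, this gives (E) with the stated $\kappa$. Appendix A and the arguments above then prove the theorem. ∎

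## Appendix C: Proof of Theorem 3

**Step 1: the equation.** We seek $g(x)=x(1+k(x))$ with $k$ small. Put
$$d_z(x)=(x+z)\{k(x+z)-k(x)\},$$
so that $g(x+z)-g(x)=z(1+k(x))+d_z(x)$. Define
$$
Lk=-\mathbb E[Zd_Z]=k-\phi*(xk)',\qquad N(k)=\frac{\mathbb E\,d_Z^2}{2(1+k)}.
$$
The second form of $L$ follows from Gaussian integration by parts. With $\gamma=1$,
$$s_g^2=(1+k)^2+2(1+k)\{N(k)-Lk\}.$$
Thus $t_g(x)=x$ whenever $|k|<1$ and $Lk=N(k)$.

For $l=0,1,2$, let $\mathbb Y_l$ be the Banach space with norm
$$\|w\|_{\mathbb Y_l}=\sum_{i=0}^l\sum_{j=0}^2\|x^iw^{(j)}\|_{L^2(\mathbb R)}.$$
Smooth compactly supported functions are dense in it. By the Leibniz rule and Plancherel's theorem, the Fourier transform $\hat w(\omega)=\int e^{-i\omega x}w(x)\,dx$ is an isomorphism of the complex space $\mathbb Y_2$. The one-dimensional Sobolev inequality gives
$$
\|vw\|_{\mathbb Y_2}\le C\|v\|_{\mathbb Y_1}\|w\|_{\mathbb Y_1},\qquad\sup_x(|w|+|xw'|)\le C\|w\|_{\mathbb Y_2}.\tag{C.1}
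$$

The operator $L:\mathbb Y_2\to L^2$ is bounded, and
$$\widehat{Lw}=\hat w+b\hat w',\qquad b(\omega)=\omega e^{-\omega^2/2}.$$
Let $J(\omega)=\int_0^\omega(e^{s^2/2}-1)\,ds/s$. This function is smooth and even, and grows like $e^{\omega^2/2}/\omega^2$. Each of its derivatives is $O(e^{\omega^2})$, so $e^{-J}$ is a Schwartz function.

**Step 2: $L$ has a bounded right inverse on $\mathbb Y_2$.** The function $\Theta(\omega)=\omega e^{J(\omega)}$ satisfies $b\Theta'=\Theta$. For $\psi\in C_c^\infty$, put
$$y(\omega)=\frac1{\Theta(\omega)}\int_0^\omega\Theta'(s)\psi(s)\,ds .$$
Then $y+by'=\psi$. The function $y$ is smooth, because the zero of $\Theta$ is simple. It equals a constant multiple of $1/\Theta$ near each of $\pm\infty$, so it is a Schwartz function.

Differentiate the equation $j$ times, for $j=0,1,2$, and integrate by parts:
$$
\operatorname{Re}\int\psi^{(j)}\overline{y^{(j)}}=\int\big[1+(j-\tfrac12)b'\big]|y^{(j)}|^2+\mathbf 1\{j=2\}\operatorname{Re}\int b''y'\,\overline{y''}.
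$$
We have $-\frac12<-2e^{-3/2}\le b'\le1$, so each bracket is at least $\frac14$. Applying Cauchy–Schwarz for $j=0,1,2$ in turn gives
$$\|y\|_{\mathbb Y_0}\le C\|y+by'\|_{\mathbb Y_0}.$$
This estimate holds for every Schwartz function $y$. Apply it to $\omega^iy$ for $i=1,2$, using
$$(\omega^iy)+b(\omega^iy)'=\omega^i\psi+i\,\omega^{i-1}b\,y .$$
Since $\omega^{i-1}b$ is a Schwartz function, we get $\|y\|_{\mathbb Y_2}\le C\|\psi\|_{\mathbb Y_2}$.

Extend the linear map $\psi\mapsto y$ by density, conjugate it by the Fourier transform, and take real parts. This gives a bounded operator $M$ on the real space $\mathbb Y_2$ with $LM=\mathrm{id}$.

**Step 3: an element of the kernel.** Let $k_0$ be the odd function whose derivative $v$ has Fourier transform $e^{-J}$. Then $v$ is a real Schwartz function, and $k_0(\pm\infty)=\pm\frac12$. The derivative of $Lk_0$ is $v-\phi*v-\phi*(xv)'$. Its Fourier transform is
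$$\big(1-e^{-\omega^2/2}-bJ'\big)e^{-J}=0.$$
So $Lk_0$ is constant. It is also odd, and hence $Lk_0=0$.

**Step 4: an exact solution.** For $k=\varepsilon k_0+w$ with $w\in\mathbb Y_2$, put $\|k\|=|\varepsilon|+\|w\|_{\mathbb Y_2}$. Translation by $z$ has norm at most $C(1+|z|)^2$ on $\mathbb Y_2$, and $k_0(x+z)-k_0(x)=\int_0^zv(x+s)\,ds$. Therefore
$$\|d_z\|_{\mathbb Y_1}\le C(1+|z|)^4\|k\|.$$
By (C.1), $k\mapsto\mathbb E\,d_Z^2$ is a bounded quadratic map into $\mathbb Y_2$. Multiplication by $k$ has norm at most $C\|k\|$ on $\mathbb Y_2$, so $(1+k)^{-1}$ is given by a Neumann series when $\|k\|$ is small. Hence, for small $k$ and $\tilde k$,
$$\|N(k)-N(\tilde k)\|_{\mathbb Y_2}\le C(\|k\|+\|\tilde k\|)\,\|k-\tilde k\|,\qquad N(0)=0.$$

For small $\varepsilon>0$, the map $w\mapsto MN(\varepsilon k_0+w)$ is therefore a contraction of the ball $\|w\|_{\mathbb Y_2}\le\varepsilon$ into itself. Its fixed point gives a solution of $Lk=N(k)$.

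By (C.1), $g'=1+k+xk'=1+O(\varepsilon)$ uniformly. Also $g(x)/x\to1\pm\varepsilon/2$ as $x\to\pm\infty$, so $g$ is nonlinear.

**Step 5: the distribution.** Put $n_j=j!$ and $u_j=h_{n_j}$. Let $v_1=1$ and $v_j=\sqrt{u_{j-1}u_j}$ for $j\ge2$. Define an absolutely continuous function $Q$ on $(0,1)$ by $Q(p)=0$ and
$$Q'(p+u)=g'(u/u_j)\qquad\text{for }v_{j+1}<|u|<v_j .$$
The corresponding law has density between $\frac12$ and $2$ on a bounded interval. In particular, $H$ is doubling.

Since $v_{j+1}/u_j\to0$ and $v_j/u_j\to\infty$, we have $G(u_jx)/u_j\to g(x)$. By Lemma 4, along $n_j$,
$$
\frac{\big(\sqrt n(\hat\mu_n-\mu),\ \hat\sigma_n\big)}{\sqrt{p(1-p)}}\xrightarrow{d}\big(g(Z),\,1+k(Z)\big),\qquad T_n\xrightarrow{d}Z.
$$
The variable $1+k(Z)$ is nondegenerate. A continuous increasing function of $Z$ is normal only if it is affine, so $g(Z)$ is not normal. The convergence of types theorem then excludes a nondegenerate normal limit under any other centring and scaling. ∎

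## Appendix D: Proof of Theorem 4

We use $V,V^*,Z_n,Y_n$ from Appendix A. Their joint law does not depend on $F$.

If $T_n>t$, then $\hat\mu_n>\mu$, and so $V>0$. The event $V^*\le0$ implies $\hat\mu_m^*\le\mu$. Hence $S^2\ge(\hat\mu_n-\mu)^2\,\mathbb P_n(V^*\le0)$, and
$$\{T_n>t\}\subseteq\{V>0,\ \mathbb P_n(V^*\le0)<r/t^2\}.$$
For $Q(v)=\mathbf 1\{v>p\}$ the two events coincide. This proves the finite-sample claim.

If $\gamma>0$, Lemma 1 gives
$$\mathbb P_n(V^*\le0)=\mathbb P_n(Y_n\le-Z_n/\sqrt r)=\Phi(-\sqrt\gamma Z_n)+o_p(1).$$
The supremum therefore tends to $\mathbb P\big(Z>0,\ \Phi(-\sqrt\gamma Z)<1/(\gamma t^2)\big)$, which is the stated expression. If $\gamma=0$, then eventually $r/t^2>1$, and the supremum equals $\mathbb P(V>0)\to\frac12$.

For the lower tail, the same argument gives
$$\{T_n<-t\}\subseteq\{V<0,\ \mathbb P_n(V^*\ge0)<r/t^2\},$$
and the probability of the right side has the same limit.

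To see that this bound is sharp, fix $n$ and $m$. Take $Q(p+u)=-|u|^\beta$ for $u<0$ and $Q(p+u)=0$ for $u\ge0$. As $\beta\downarrow0$, almost surely on $\{V<0\}$,
$$T_n\to-\{r/\mathbb P_n(V^*\ge0)\}^{1/2}.$$
By Fatou's lemma, the supremum over $F$ equals the upper bound. ∎

## Appendix E: Proof of Corollary 1

In part (a), integrating the density and inverting gives
$$G(u)\sim C^{-1}u\{\log(1/|u|)\}^{-\nu}.$$
So $F\in\mathcal D(1,\frac12)$, and $\rho_n\sim(\log m/\log n)^\nu$, which tends to $\lambda^\nu$ when $m=\lfloor n^\lambda\rfloor$. Apply Theorems 1 and 2.

In part (b), the same computation gives $F\in\mathcal D(\beta,\frac12)$ with $\beta=1/(1+\nu)\in(0,1)$. For $m=n$, Theorem 1 gives a symmetric limit, which is not normal by Appendix B. For $m=o(n)$, (A.7) gives $\rho_n\to\infty$. The limit in (A.6) has no atom at zero, so $|T_n|\to\infty$ in probability. ∎
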